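# Finding the Heaviest Flows of a Randomly Ordered Stream with Square-Root Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A router sees $n$ packets, with arbitrary category frequencies but in uniformly random order, and must list the $m$ most frequent categories using $O(m)$ counters. Demaine, López-Ortiz and Munro showed how to rank the leading categories within a constant factor, with high probability, when their relative frequencies exceed $c\ln n/\sqrt{mn}$. We lower this threshold to $c\sqrt{\ln n/(mn)}$ for every $m$.

The new threshold follows from a stronger, additive guarantee. Let $R$ be the number of packets outside the $m$ largest categories, divided by $m$. This is the worst-case error bound of the Misra–Gries algorithm. For failure probability $\delta$, put $L=\lceil\ln(30m\ln n/\delta)\rceil$. If $m\ge L$, our algorithm identifies and counts the top $m$ categories with additive error $O(\min\{R,\sqrt{RL}\})$. It takes constant time per packet and does not need to know $R$.

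Among algorithms that store $O(m)$ categories and test them only for equality, this error is optimal up to a constant factor, provided that $\delta\le1/8$, $m/\delta\ge\ln n$, and $R$ exceeds a constant. Our results also correct the lower bound stated by Demaine et al.

## 1 Introduction

**Problem.** Each packet of a stream belongs to a category, such as its destination address. We want to name the largest categories and estimate their sizes in one pass, while monitoring only a few categories at a time.

Two guarantees are classical. Let $F$ be the number of packets outside the $m$ largest categories, and let $R=F/m$. With $O(m)$ counters, the Misra–Gries algorithm has additive error at most $R$ in every order [16, 2]. In random order, Demaine, López-Ortiz and Munro [8, Theorems 4 and 5] obtain a constant-factor ranking of the leading categories that have at least $c\sqrt{n/m}\ln n$ packets.

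The first guarantee benefits from skewed traffic but not from random order. The second benefits from random order but not from skew, and it is only multiplicative. We determine the accuracy that is attainable from both together.

**Application.** On many links a few flows carry most of the traffic, and the operator wants to find the next largest ones. Suppose that $m$ is polylogarithmic and that fewer than $m$ flows carry all but $\sqrt n$ packets. Up to logarithmic factors, both guarantees above stop at flows of $n^{1/2}$ packets. Ours reaches flows of $n^{1/4}$ packets, and it estimates the large flows to that same additive accuracy.

**Our results.** All results concern an arbitrary frequency vector presented in uniformly random order. Let $L=\lceil\ln(30m\ln n/\delta)\rceil$.

1. One algorithm, with $26m$ counters and constant time per packet, achieves the following [Sections 4.2–4.4]:
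   - (a) If $m\ge L$, then with probability $1-\delta$ it reports the top $m$ categories and their counts with additive error $O(\min\{R,\sqrt{RL}\})$. For $m<L$ the error has two further terms, given in Theorem 1.
   - (b) For every $m$, it meets the constant-factor guarantee of [8] for lists of length at most $m$, at threshold $c\sqrt{\ln n/(mn)}$ and with polynomially small failure probability.
   - (c) With $58m$ counters, an upper bound on $n$ suffices in place of $n$. This bound enters only through $L$.
2. In the equality-test model of [8] we prove lower bounds [Section 4.5]:
   - (a) With $O(m)$ stored categories, error $\Omega(\min\{R,\sqrt{R\ln(m/\delta)}\})$ is necessary when $\delta\le1/8$ and $R$ exceeds a constant. This matches 1(a) when $m/\delta\ge\ln n$.
   - (b) Against every background distribution, a process storing $m$ categories can be made to miss a new flow of $h$ packets with probability at least $\frac12e^{-36h^2/R}$. Here $\sqrt R\le h\le R/288$, and $h$ must be at least the $(m+1)$st largest count.

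Theorem 6 of [8] asserts that the full factor $\ln n$ in the threshold is necessary. Result 1(b) refutes this assertion, and Section 4.5 locates the slip in its proof.

**Related work.** In arbitrary order, CountSketch [7] and BPTree [5] bound the error through the second moment of the frequencies. When the residual categories have counts of order $R$, such bounds are themselves of order $R$. Braverman, Garg and Woodruff [4] and Velusamy and Yu [19] reduce the space needed for second-moment guarantees in random or partly random order. Ben Basat et al. [1] analyze randomized admission for top-$k$ identification on independent Zipf samples, in the limit of an infinite stream. We know of no earlier bound of order $\sqrt{RL}$ for arbitrary frequencies.

The needle problem is the special case of detecting one category of probability $p$ against a uniform background. Improving on Lovett and Zhang [14], Braverman et al. [3] show that it requires $\Omega(1/(p^2n))$ bits, and they match this bound for $p\le1/\sqrt{n\log^3n}$. Hence no algorithm with $O(m\log n)$ bits has a threshold below order $1/\sqrt{mn\log n}$. On such special inputs, algorithms that hash categories to short fingerprints can save a logarithmic factor in space. They lie outside the model of our lower bounds.

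Our algorithm borrows several ideas. Admitting a category at random and then counting it is sample-and-hold [9]; see also pick-and-drop sampling [6]. Decrementing counters on a clock comes from Lossy Counting [15], and it makes each counter a cumulative-sum test in the sense of Page [17]. Certifying good candidates with small failure probability is related to the biased-coin problem [11, 10]. The new ingredients are a search over the decrement rate, in which a clogged table is itself useful evidence, and the analysis of that search.

## 2 Model

### 2.1 Computation and Storage

#### 2.1.1 Model for Algorithms

We use the counter model of [8]. A counter monitors one category and carries $O(1)$ words. A dictionary finds the counter of a category in constant time. Word arithmetic and biased coin tosses also take constant time. The final list is computed after the stream ends.

We use no external storage, so our lists have length at most $m$, as in [8, Theorem 5]. Longer lists need no new idea if external storage is allowed: by the Chernoff bound, a uniform sample of $O(\sqrt{mn\ln n})$ packets reaches the threshold in result 1(b).

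#### 2.1.2 Model for Lower Bounds

As in [8], a process may store the categories of at most $K$ earlier packets. It learns about categories only by equality tests among these and the current packet, and it may report only stored categories. Its other memory, its computation and its randomness are unlimited. It may know $n$.

### 2.2 Network Traffic Distributions

Category $y$ has a fixed count $f_y$ and relative frequency $p_y=f_y/n$. The packets arrive in uniformly random order. Let $N_y(t)$ be the count of $y$ among the first $t$ packets.

Rank the counts as $f_{(1)}\ge f_{(2)}\ge\cdots$, breaking ties in a fixed way and padding with zeros. Put
$$F=\sum_{i>m}f_{(i)},\qquad R=F/m,\qquad r=R/n.$$
A category is *minor* if its rank exceeds $2m$. Each minor category has $p_y\le p_{(2m+1)}\le r$, and their total relative frequency is at most $mr$.

### 2.3 Guarantees

A *report* is a list of at most $m$ distinct categories $x_1,x_2,\dots$ with estimates $\hat f_1\ge\hat f_2\ge\dots\ge0$. Set $\hat f_i=0$ at unfilled positions. The report has *error $E$* if

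1. $|\hat f_i-f_{x_i}|\le E$ for every listed category, and
2. $f_y\le\hat f_m+E$ for every unlisted category $y$.

For $k\le m$, every category outside the first $k-1$ positions then has count at most $\hat f_k+E$. In particular,
$$\hat f_k\ge f_{(k)}-E. \tag{1}$$

## 3 Worst-Case Bounds without Randomization

We handle very large categories with the Misra–Gries algorithm, called FREQUENT in [8], using $2m$ counters. A packet increments the counter of its category, claiming a zero counter if necessary. If neither is possible, all counters are decremented.

Let $D$ be the total number of these global decrements. Let $c_y(t)$ be the counter of $y$ after $t$ packets, or zero if $y$ has none. The following bound is known [2].

**Lemma 1** *In every order, $N_y(t)-D\le c_y(t)\le N_y(t)$ and $D\le R$.*

**Proof.** A global decrement discards $2m+1$ packets of distinct categories, which gives the first claim. It also gives $(2m+1)D=\sum_y(f_y-c_y(n))\le mD+F$. □

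In particular, the $m$ largest counters form a report with error $D$.

## 4 Probabilistic Frequency Counts

### 4.1 Overview

A *probe* at rate $s$ drains every counter by $s$ per packet. Categories with frequency above $s$ tend to keep their counters, while those below $s$ lose them.

If the table often has room, every leading category noticeably above $s$ gets many chances to enter, and it eventually stays. If the table is nearly always full, categories noticeably below $s$ cannot be responsible, because they drain too fast. The table must then often hold many categories near or above $s$, and an audit at a random time certifies this.

Either outcome advances a binary search on $s$. A probe of resolution $g$ takes about $Lr/g^2$ packets. These lengths grow geometrically, so the stream suffices to reach $g\approx\sqrt{Lr/n}$, which corresponds to $\sqrt{RL}$ packets.

Throughout, $n\ge3$, $0<\delta<1$, and $L$ is an integer with $L\ge\ln(30m\ln n/\delta)$.

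### 4.2 Testing One Rate

The analysis in this subsection assumes $R>256L$; otherwise Lemma 1 will suffice. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$. We also use the following standard bounds.

**Lemma 2 (Chernoff Bounds)** *Let $Z$ be a sum of adapted indicator variables, and let $a>0$. If their conditional means always sum to at most $M$, then $\Pr\{Z\ge M+a\}\le e^{-a^2/(2M+2a)}$. If they always sum to at least $M$, then $\Pr\{Z\le M-a\}\le e^{-a^2/(2M)}$.*

We first control the effect of sampling without replacement. Put
$$t_y=\min\{\lfloor n/2\rfloor,\lfloor4Rn/f_y\rfloor\}.$$
Thus $t_y=\lfloor n/2\rfloor$ whenever $f_y\le8R$.

**Lemma 3** *With probability at least $1-6me^{-L}$,*
$$|N_y(t)-p_yt|\le16\sqrt{RL}\qquad\text{for all $y$ and all $t\le t_y$.} \tag{2}$$

**Proof.** Let $a=16\sqrt{RL}<R$. As in Serfling [18], the process
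$$W_t=\frac{n-t_y}{n-t}\,(N_y(t)-p_yt),\qquad t\le t_y,$$
is a martingale. It satisfies $|W_t|\ge|N_y(t)-p_yt|/2$. Its last value is a centered hypergeometric variable, whose exponential moments are at most those of the corresponding binomial [13, Theorem 4]. By Doob's maximal inequality and the Chernoff calculation, (2) fails for $y$ with probability at most
$$2\exp\left(-\frac{a^2}{8p_yt_y+4a}\right).$$

Since $p_yt_y\le4R$, the fraction is at least $256RL/(36R)\ge L$. The top $2m$ categories therefore contribute at most $4me^{-L}$.

For a minor category, $p_yt_y\le f_y/2$ and $1\le f_y\le R$. The fraction is then at least
$$\min\{32RL/f_y,\;2\sqrt{RL}\}\ge L+\ln(R/f_y),$$
where we used $2\sqrt{RL}\ge L+\sqrt R\ge L+\ln R$. The minor categories contribute at most $\sum_y2e^{-L}f_y/R\le2me^{-L}$. □

Put $\varepsilon=32\sqrt{RL}/n$. Call an infinite random stream *steady* if, given any past, the probability $q_y$ that the next packet belongs to $y$ satisfies
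$$q_y\le2p_y\ \text{ for all }y,\qquad |q_y-p_y|\le\varepsilon\ \text{ whenever }f_y\le8R.$$

In the real stream, $q_y=(f_y-N_y(t))/(n-t)$ after $t$ packets. Both conditions hold if $t\le n/2$ and (2) has held so far. Follow the real stream until (2) first fails or $\lfloor n/2\rfloor$ packets have passed, and then continue with independent samples from $p$. The resulting stream is steady. On event (2), it agrees with the first half of the real stream.

The probe has parameters $0<5g\le s\le1$. Set
$$T=\lceil4Ls/g^2\rceil,\qquad \ell=\lceil48(1+L/m)s/g^2\rceil.$$

**Algorithm PROBE$(s,g)$**

1. Start with an empty table of $8m$ counters and a clock $\kappa=0$.
2. Repeat the following step. A step is *full* if all counters are in use at its start, and *open* otherwise.
   - (a) If this is the $u$th full step, perform an *audit* with probability $4L/(u+4L\ell)$. An audit reads $\ell$ packets, leaving the counter values and the clock unchanged. A monitored category *passes* if it occurs at least $(s-2g)\ell$ times among them. If at least $4m$ categories pass, return DENSE and the table.
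   - (b) Read one packet. If its category is monitored, increment its counter. Otherwise, if the step is open, admit the category with probability $g/s$, giving it a counter of value $3$.
   - (c) Add $s$ to $\kappa$. If $\kappa\ge1$, subtract $1$ from $\kappa$ and from every counter in use, and free the counters that reach zero.
   - (d) If this was the $T$th open step, return SPARSE and the table.

**Lemma 4** *Start the probe after any history of a steady stream. With conditional probability at least $1-(m+5)e^{-L}$, all of the following hold.*

- *(i) If it returns SPARSE, its table contains every $x$ of rank at most $m$ with $f_x\le8R$ and $p_x\ge s+g+\varepsilon$.*
- *(ii) If it returns DENSE within $n$ packets, its table contains $m$ minor categories with $p_y>s-3g-\varepsilon$.*
- *(iii) If $g\ge4\varepsilon$, it reads $O\big(L\,(r+(1+L/m)s)/g^2\big)$ packets.*

**Proof.** Let $\lambda=g/(2s)\le1/10$.

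*Part (i).* Fix such an $x$. Then $q_x\ge s+g$ at all times, so
$$q_x(1-e^{-\lambda})\ge(s+g)\lambda(1-\lambda/2)\ge\lambda(s+g/2).$$
Let $v$ be the counter of $x$ minus $\kappa$ when $x$ is monitored, and let $v=0$ otherwise.

In a step that starts with $x$ monitored, $v$ becomes $\max\{0,v+\xi-s\}$, where $\xi$ indicates that the packet in (b) belongs to $x$. In expectation, $e^{-\lambda v}$ is multiplied by at most
$$\exp\big(\lambda s-q_x(1-e^{-\lambda})\big)\le e^{-g^2/(4s)}.$$
In an open step that starts with $x$ unmonitored, admission leaves $v\ge1$. The expected multiplier is at most
$$1-(g/s)q_x(1-e^{-\lambda})\le e^{-g^2/(2s)}.$$
In all other steps, and during audits, $v$ does not change.

Hence $\exp(-\lambda v+jg^2/(4s))$ is a supermartingale, where $j$ counts completed open steps. If the probe returns SPARSE without $x$, this quantity is at least $e^L$. By Ville's inequality and a union bound, (i) fails with probability at most $me^{-L}$.

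*Part (ii).* Condition on the start of an audit. Fix $m$ monitored minor categories with $p_y\le s-3g-\varepsilon$. The conditional means of their combined count sum to at most $m\ell(s-3g)$. By Lemma 2, they all pass with probability at most
$$e^{-m\ell g^2/(2s)}\le e^{-6m-6L}.$$
The table has $2^{8m}<e^{6m}$ subsets. So, except with probability $e^{-6L}$, fewer than $m$ such categories pass. At most $2m$ categories are not minor. Any $4m$ passing categories then include the $m$ categories required by (ii).

The expected number of audits in the first $n$ full steps is at most
$$\sum_{u=1}^n\frac{4L}{u+4L\ell}\le4L\ln n.$$
Thus (ii) fails with probability at most $4L(\ln n)e^{-6L}\le e^{-L}$.

*Part (iii).* Call a minor category *light* if $p_y\le s-g-\varepsilon$. Over the steps completed so far, define:

- $Y$, the sum of the numbers of light categories monitored at the start of each step;
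- $Z$, the number of increments to light counters;
- $A$, the number of admissions of light categories.

Suppose a category keeps its counter for $\tau$ steps after admission and receives $z$ increments. It suffers at least $s\tau-1$ decrements, and its counter is never negative. Hence $s\tau\le z+4$. Summing over admissions gives
$$sY\le Z+4A. \tag{3}$$

Consider a step that starts with $k$ light counters. It increases $Z$ with probability at most $(s-g)k$. If it is open, it increases $A$ with probability at most $2mrg/s$. These two events are disjoint. Also
$$(e^\lambda-1)(s-g)\le\lambda(s-g/2),\qquad e^{4\lambda}-1\le5\lambda.$$
It follows that
$$\exp\Big(\lambda\big[Z+4A-(s-g/2)Y-10mrgj/s\big]\Big)$$
is a supermartingale. Except with probability $e^{-L}$, the bracket stays below $L/\lambda$. Combining this with (3) and $j\le T$, we get
$$Y\le Y^*:=20mrT/s+4Ls/g^2$$
throughout the probe.

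Call a full step *good* if it starts with fewer than $m$ light counters. Put
$$U=\max\{4L\ell,\;2\lceil Y^*/m\rceil\}.$$
If the probe completes $U$ full steps with $Y\le Y^*$, at least $U/2$ of them are good. Each of the first $U$ full steps is audited with probability at least $2L/U$, and its goodness is determined before the coin is tossed. So the probability that $U/2$ good steps occur among them, with none audited, is at most $e^{-L}$.

At the first audited good step, the table holds more than $5m$ minor categories that are not light. Each has $q_y\ge s-g-2\varepsilon\ge s-3g/2$. By Lemma 2, any fixed $m$ of them all fail with probability at most
$$e^{-m\ell g^2/(8s)}\le e^{-6m-6L}.$$
By a union bound over subsets, more than $4m$ pass, except with probability $e^{-6L}$. The probe then ends.

Finally, every audit coin has bias at most $1/\ell$. By Lemma 2, the first $U$ full steps contain at most $2U/\ell$ audits, except with probability $e^{-U/(4\ell)}\le e^{-L}$.

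Outside these four events, the probe reads at most $T+3U$ packets, which is the bound in (iii). □

### 4.3 Algorithm without Extra Nonworking Storage

**Algorithm SEARCH**

1. Run FREQUENT with $2m$ counters on the whole stream. With each monitored category, record the number $a$ of packets preceding its latest admission, and its exact count after time $a$.
2. In parallel, set $\mathit{lo}=0$ and $\mathit{hi}=1$. Repeat the following on the first $\lfloor n/2\rfloor$ packets, discarding any unfinished probe.
   - (a) Put $g=(\mathit{hi}-\mathit{lo})/8$ and $s=\mathit{lo}+5g$. Run PROBE$(s,g)$.
   - (b) On DENSE, set $\mathit{lo}=s-3g$ and let the returned table replace the *dense table*.
   - (c) On SPARSE, set $\mathit{hi}=s+g$ and let the returned table replace the *sparse table*.

   These two saved tables are initially empty. A saved table records the time $a$ at which it was saved, and counts its categories exactly from then on.
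3. At the end, if $D\le256L$, report the $m$ largest counters of FREQUENT.
4. Otherwise, take as *candidates* the categories monitored by FREQUENT with $a\le n/2$, and then any further categories in the two saved tables. Estimate each candidate by $n/(n-a)$ times its count after time $a$. Report the $m$ largest estimates.

**Theorem 1** *Algorithm SEARCH uses $26m$ counters and $O(1)$ time per packet. For every frequency vector in uniformly random order, with probability at least $1-\delta$ its report has error*
$$O\Big(\sqrt{RL}+L\sqrt{f_{(2m+1)}/m}+L^2/m\Big).$$
*If $m\ge L$, the error is $O(\min\{R,\sqrt{RL}\})$. All implied constants are absolute.*

**Proof.** *Resources.* There are three tables of $8m$ counters besides FREQUENT. The differential lists of [8, Section 3.3] support increments and global decrements in constant time. We keep free counters in a separate list, and an insertion at value $3$ passes at most three groups. Time stamps let us empty a table or reset its auxiliary counts lazily. The number of passing categories is maintained during an audit.

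*Small $R$.* When Step 3 applies, Lemma 1 gives error
$$D\le\min\{R,256L\}\le16\min\{R,\sqrt{RL}\}.$$
It always applies if $R\le256L$. We may therefore assume $R>256L$ and analyze Step 4.

*Failure probability.* Every probe shrinks $\mathit{hi}-\mathit{lo}$ by the factor $3/4$. So probe $j\ge0$ has $g=(3/4)^j/8$, and it needs at least $\min\{T,\ell\}\ge1/g$ packets to finish. Hence at most $4\ln n$ probes start.

Apply Lemma 4 to each of them on the steady stream of Section 4.2. Its conclusions and (2) all hold, except with probability
$$6me^{-L}+4(\ln n)(m+5)e^{-L}\le30m(\ln n)e^{-L}\le\delta.$$
Assume that they hold. The probes then run identically on the real stream, and they maintain two invariants.

- (I) If $\mathit{lo}>0$, the dense table contains $m$ minor categories with $p_y>\mathit{lo}-\varepsilon$.
- (II) The sparse table contains every $x$ of rank at most $m$ with $f_x\le8R$ and $p_x\ge\mathit{hi}+\varepsilon$.

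*Progress.* Put
$$\Gamma=\sqrt{RL}+L\sqrt{f_{(2m+1)}/m}+L^2/m,\qquad g^*=C\Gamma/n,$$
where $C\ge128$ is a constant. Then $g^*\ge4\varepsilon$. By (I), a probe with $g\ge g^*$ has $s\le p_{(2m+1)}+6g$. Since $p_{(2m+1)}\le r$ and $L\le\sqrt{RL}$, Lemma 4(iii) bounds its length by
$$O\left(\frac{Lr+L^2p_{(2m+1)}/m}{g^2}+\frac{L+L^2/m}{g}\right)=O\left(\frac{\Gamma^2}{ng^2}+\frac\Gamma g\right)=O(\Gamma/g).$$
The implied constant does not depend on $C$. These lengths sum to $O(\Gamma/g^*)=O(n/C)$. For large $C$, induction shows that all probes with $g\ge g^*$ finish within $n/4$ packets. The final width $w=\mathit{hi}-\mathit{lo}$ is therefore below $8g^*$.

*Estimates.* By Lemma 1, $c_x(t)=0$ implies $N_x(t)\le R$. Thus a candidate taken from FREQUENT has $N_x(a)\le R$. Any other candidate has $c_x(t)=0$ at some time $t>n/2\ge a$, so it also has $N_x(a)\le R$.

If $f_x>8R$, then (2) gives
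$$N_x(t_x)\ge4R-1-16\sqrt{RL}>R.$$
So FREQUENT monitors $x$ from time $t_x$ on, and $x$ is a candidate with $a<t_x$. If a candidate has $f_x\le8R$, then $a\le\lfloor n/2\rfloor=t_x$.

In both cases (2) applies at time $a$. The estimation error of every candidate is
$$\left|\frac{n(f_x-N_x(a))}{n-a}-f_x\right|=\frac{n}{n-a}\,|p_xa-N_x(a)|\le\varepsilon n.$$

*Unlisted categories.* An unlisted candidate has count at most $\hat f_m+\varepsilon n$. It remains to bound the highest-ranked category $x$ that is not a candidate, if there is one.

If its rank exceeds $m$, the top $m$ categories are all candidates, and $\hat f_m\ge f_x-\varepsilon n$.

Otherwise, since $f_x\le8R$, invariant (II) gives $p_x<\mathit{hi}+\varepsilon$. Invariant (I) gives $\hat f_m\ge n(\mathit{lo}-2\varepsilon)$, which also holds trivially when $\mathit{lo}=0$. Hence $f_x\le\hat f_m+n(w+3\varepsilon)$.

The report thus has error $n(w+3\varepsilon)=O(\Gamma)$. If $m\ge L$, then $f_{(2m+1)}\le R$ and $L\le R$ give $\Gamma\le3\sqrt{RL}\le3R$. □

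The improved threshold follows without the restriction $m\ge L$.

**Theorem 2** *Fix $\alpha>1$ and $i>0$. There is a constant $c$ such that the following holds for all large $n$ and all $m\le n$. With probability at least $1-n^{-i}$, for every $k\le m$ with*
$$p_{(k)}\ge c\sqrt{\frac{\ln n}{mn}},$$
*the first $k$ categories reported by SEARCH are the top $k$ of a vector whose entries are within a factor $\alpha$ of the true counts.*

**Proof.** Apply Theorem 1 with $\delta=n^{-i}$ and $L=O(\ln n)$. We have $R\le n/m$, $f_{(2m+1)}\le f_{(k)}$ and, for $c\ge1$, $mf_{(k)}\ge\sqrt n$. So the error $E$ satisfies
$$E/f_{(k)}=O\big(1/c+L/n^{1/4}+L^2/\sqrt n\big).$$
By (1), for large $c$ and $n$ we get $E\le(1-1/\alpha)\hat f_k$.

Assign to the first $k$ reported categories their estimates, and to every other category $y$ the value $\min\{f_y,\hat f_k\}$. The first $k$ categories are a top $k$ of this vector. Every changed entry is at least $\hat f_k$ and is within $E$ of the true count. It is therefore within a factor $\alpha$ of that count. □

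### 4.4 Streams of Unknown Length

Compute $L$ from any upper bound on the length, and let the search run indefinitely. At each time $2^j$, retain the two saved tables, and keep them counting until time $2^{j+2}$. At most seven tables exist at once, so $58m$ counters suffice.

When the stream ends at length $n$, use the tables retained at the power of two in $(n/4,n/2]$. The proof of Theorem 1 needs only that the probes finishing by time $n/4$ have been taken into account, and that the tables were saved by time $n/2$. It therefore applies unchanged.

### 4.5 Lower Bound

We now work in the model of Section 2.1.2. Both lower bounds plant a new category without changing the outcome of any equality test.

**Lemma 5** *Fix a stream and the coins of a process that stores at most $K$ categories. Let $B$ be a set of categories with $b$ packets in total. Let $Z$ be the number of these packets that arrive while their category is stored. Choose $h\le b/4$ of the $b$ packets uniformly at random, and relabel them with one new category. The output remains unchanged with probability at least*
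$$\exp\left(-\frac{8Kh^2+4h(2Z+K)}b\right)-e^{-h/4}.$$

**Proof.** We may assume that the process never stores two copies of a category. Identify each stored category with the packet from which it was copied. Form a graph on the $b$ packets by joining each to those of them that are stored when it arrives. This graph has at most $Kb$ edges.

Mark both ends of every edge whose categories are equal, and mark the packets stored at the end. At most $2Z+K$ packets are marked.

Call a set $X$ *hidden* if it contains no edge and no marked packet. By induction over the stream, relabeling a hidden set changes no equality test. It also changes no category stored at the end, so the output is the same.

First let $X$ contain each packet independently with probability $\beta=2h/b\le1/2$. The conditions for being hidden are decreasing events, which are positively correlated by Harris's inequality [12]. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we obtain
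$$\Pr\{X\text{ hidden}\}\ge(1-\beta^2)^{Kb}(1-\beta)^{2Z+K}\ge\exp\left(-\frac{8Kh^2+4h(2Z+K)}b\right).$$

The probability that a uniform $j$-element set is hidden does not increase with $j$. The left side is therefore at most $\Pr\{|X|<h\}$ plus the probability that a uniform $h$-element set is hidden. By Lemma 2, $\Pr\{|X|<h\}\le e^{-h/4}$. □

**Theorem 3** *Let $K\ge m$ and $\delta\le1/8$, and let $b$ be an integer with $Q=b/K\ge576^2$. Suppose a process stores at most $K$ categories. Suppose also that, for every randomly ordered frequency vector with $F\le b$ and $n\le2b$, it returns a report with error $E$ with probability at least $1-\delta$. Then*
$$E=\Omega\big(\min\{Q,\sqrt{Q\ln(m/\delta)}\}\big).$$

**Proof.** Put
$$h=\left\lfloor\tfrac1{96}\min\{Q,\sqrt{Q\ln(m/\delta)}\}\right\rfloor\ge6,$$
and suppose that $E<(h-1)/2$. Call a category of count $h$ a *needle*.

Consider two inputs of the same length. The first has $m-1$ needles and $b$ singletons. The second has $m$ needles and $b-h$ singletons. Both satisfy $F\le b$ and $n\le2b$.

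On either input, a report with error $E$ lists every needle. Otherwise it would list a singleton or have an unfilled position. This would give $\hat f_m\le1+E$ and hence $h\le1+2E$.

Fix one needle of the second input. We can generate that input from a random order of the first, by relabeling $h$ random singletons with this needle. Apply Lemma 5 to the singletons, for which $Z=0$. Since $12h^2/Q\le h/8$ and $h\ge6$, the output is unchanged with conditional probability at least
$$e^{-12h^2/Q}-e^{-h/4}\ge\tfrac12e^{-12h^2/Q}\ge\tfrac12(\delta/m)^{1/768}.$$

On the first input, all $m-1$ needles are listed with probability at least $7/8$. So, on the second input, the chosen needle is the only one omitted with probability at least $\frac7{16}(\delta/m)^{1/768}$.

These events are disjoint for the $m$ needles. As $m/\delta\ge8$, the failure probability is at least
$$\tfrac7{16}\,\delta\,(m/\delta)^{767/768}>\delta,$$
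a contradiction. □

The obstacle is not special to a background of singletons.

**Theorem 4** *Let $f$ be any frequency vector, and let $h$ be a positive integer with*
$$\max\{f_{(m+1)},\sqrt R\}\le h\le R/288.$$
*For every process that stores at most $m$ categories, one can relabel $h$ packets outside the top $m$ categories with a new category $z$ so that, in uniformly random order, the process omits $z$ with probability at least $\frac12e^{-36h^2/R}$.*

**Proof.** Run the process on a random order of $f$. Let $B$ consist of the categories of rank greater than $m$, so that $b=F$. We bound the expectation of $Z$.

When $j$ packets remain, let $u_y$ be the remaining count of $y$. It has mean $p_yj$ and variance at most $p_yj$. If $S\subseteq B$ is the set of categories of $B$ currently stored, the Cauchy–Schwarz inequality gives
$$\sum_{y\in S}u_y\le\frac{mhj}n+\Big(m\sum_{y\in B}(u_y-p_yj)^2\Big)^{1/2}.$$
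The next packet belongs to $S$ with conditional probability $\sum_{y\in S}u_y/j$. Therefore
$$\mathbf E[Z]\le\sum_{j=1}^n\left(\frac{mh}n+\sqrt{\frac{mF}{nj}}\right)\le mh+2m\sqrt R\le3mh.$$

By Lemma 5 and Jensen's inequality, a randomly planted $z$ is omitted with probability at least
$$e^{-36h^2/R}-e^{-h/4}\ge\tfrac12e^{-36h^2/R}.$$
The last step uses $36h^2/R\le h/8$ and $h\ge288$, both of which follow from the hypothesis.

The relabeled packets can be chosen before the stream is shuffled. By averaging, some fixed choice attains the bound. □

For comparison, a report with error $E$ can omit $z$ only if $h\le f_{(m)}+2E$, and the relabeling does not increase $R$. So for $m\ge L$, SEARCH lists $z$ with probability at least $1-\delta$ once $h$ exceeds $f_{(m)}+O(\sqrt{RL})$.

Taking all categories of $f$ to be singletons shows that the threshold of Theorem 2 is optimal in this model, up to a constant factor, whenever $n/m$ exceeds a large constant times $\ln n$.

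**The earlier lower bound.** Theorem 6 of [8] states that a category of relative frequency $\phi/\sqrt{mn}$ is missed with probability asymptotically at least $e^{-(1-1/e)\phi}$. It concludes that polynomially small failure probability requires $\phi=\Omega(\log n)$, which contradicts Theorem 2. The last display of that proof raises $1-(1-1/e)\phi/\sqrt{mn}$ to the power $\phi\sqrt{mn}$. The limit of this expression is $e^{-(1-1/e)\phi^2}$, so a square was lost. The corrected exponent agrees with Theorem 4 up to a constant factor.

## 5 Conclusion

In random order, $O(m)$ counters reduce the Misra–Gries error $R$ to $O(\min\{R,\sqrt{RL}\})$ when $m\ge L$. This is optimal for equality-test algorithms under the conditions of Theorem 3 when $m/\delta\ge\ln n$.

Two questions remain open. For $m<L$, we do not know whether the last two terms of Theorem 1, which come from the audits, can be removed. We also do not know whether short fingerprints, which save a logarithmic factor in space for the needle problem, can do the same for additive error under arbitrary frequencies.
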